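\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Wang--Wu Bound on the Number of Distinct
Eigenvalues of a Perturbed Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be complex square matrices of the same order. Refining results
of Farrell and Xu, Wang and Wu bounded the number of distinct eigenvalues of
$A+B$ in terms of the rank of $B$, the defectivities of $A$ and $A+B$, the
number of distinct eigenvalues of $A$, and the number of these that the
perturbation removes. We show that their bound is the sum of one elementary
inequality over the union of the two spectra. The proof takes a few lines, needs
no lemma, and identifies the cases of equality. It rests on the same basic facts
as the earlier proofs, but avoids their estimates of partial sums of
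multiplicities. The other bounds of Wang and Wu, including the one for singular
values, follow as corollaries.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{\sc A Short Proof of the Wang--Wu Bound}{\sc A Short Proof of the Wang--Wu Bound}

\section{Introduction}
\setcounter{equation}{0}

In exact arithmetic, an optimal Krylov method solves a nonsingular system in few
steps if the matrix is diagonalizable and has few distinct eigenvalues. It is
therefore useful to know how many eigenvalues a low-rank update can create.
Farrell \cite{Farrell} found a bound that holds for all complex square matrices.
It was improved by Xu \cite{Xu}, then by Wang and Wu \cite{WW}, and later by
Moon and Park \cite{MP}. The Jordan structures and the characteristic
polynomials attainable by updates of bounded rank have also been described
\cite{GR,MMNP}, but we will not need these descriptions.

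We first fix the notation. For $M\in\mathbb{C}^{n\times n}$, write $r(M)$ for
the rank and $\Lambda(M)$ for the set of eigenvalues, and let $|S|$ be the
number of elements of a finite set $S$. The algebraic multiplicity of
$\lambda\in\mathbb{C}$ is $m_a(M,\lambda)$, and its geometric multiplicity is
\begin{equation}\label{mg}
m_g(M,\lambda)=\dim\ker(M-\lambda I)=n-r(M-\lambda I).
\end{equation}
Both are positive integers on $\Lambda(M)$ and vanish elsewhere.

\begin{definition}{\rm\cite{Farrell}}
The defectivity of $M\in\mathbb{C}^{n\times n}$ is
\begin{equation}\label{def}
d(M)=\sum_{\lambda\in\Lambda(M)}\big(m_a(M,\lambda)-m_g(M,\lambda)\big)
    =n-\sum_{\lambda\in\Lambda(M)}m_g(M,\lambda).
\end{equation}
\end{definition}

The two expressions agree because the algebraic multiplicities add up to $n$.
The defectivity is a nonnegative integer, and it is zero exactly when $M$ is
diagonalizable. The bounds of Farrell and Xu read as follows.

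\begin{theorem}{\rm\cite[Theorem 1.3]{Farrell}}
For $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$,
\begin{equation}\label{farrell}
|\Lambda(C)|\leq\big(r(B)+1\big)|\Lambda(A)|+d(A).
\end{equation}
\end{theorem}

\begin{theorem}{\rm\cite[Theorem 3.1]{Xu}}
For $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$,
\begin{equation}\label{xu}
|\Lambda(C)|\leq\big(r(B)+1\big)|\Lambda(A)|+d(A)-d(C).
\end{equation}
\end{theorem}

The main theorem of Wang and Wu \cite[Theorem 2.4]{WW} says that
$|\Lambda(A)\setminus\Lambda(C)|$ may be subtracted from the right-hand side of
\eqref{xu}. Their proof sorts the eigenvalues into three classes, converts
between sums of multiplicities over these classes, and collects what is left
into a correction term, whose parts are then shown to be nonnegative.

A shorter route is implicit in Xu's paper. His intermediate estimate
\cite[(3.5)]{Xu},
$$
\sum_{\lambda\in\Lambda(C)\setminus\Lambda(A)}m_g(C,\lambda)
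\leq r(B)|\Lambda(A)|+d(A)-d(C),
$$
implies the Wang--Wu bound, although he does not draw this conclusion. This is
the simplest earlier argument that we know of, so we compare our proof with it
as well. We have not been able to consult \cite{MP} and make no comparison with
the proofs there.

In this paper we prove the Wang--Wu theorem directly. The idea is to count
$\Lambda(A)\cup\Lambda(C)$ instead of $\Lambda(C)$. The theorem says precisely
that the right-hand side of \eqref{xu} bounds the size of this union. In that
form both sides are sums over the union, and the inequality holds term by term.
The two facts that we use, identity \eqref{def} and the subadditivity of rank
applied to $A-\lambda I$ and $B$, were brought to this problem by Farrell
\cite[(1.4) and (1.7)]{Farrell}, and they also underlie \cite{Xu,WW}. Our
contribution is the shorter deduction. The bounds themselves are due to Wang and
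Wu.

\section{The main results}
\setcounter{equation}{0}

We begin with \cite[Theorem 2.4]{WW}, to which we add the cases of equality.

\begin{theorem}\label{main}
For $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$,
\begin{equation}\label{ww}
|\Lambda(C)|\leq\big(r(B)+1\big)|\Lambda(A)|+d(A)-d(C)
-|\Lambda(A)\setminus\Lambda(C)|.
\end{equation}
In particular, if $\Lambda(A)\cap\Lambda(C)=\emptyset$, then
\begin{equation}\label{disjoint}
|\Lambda(C)|\leq r(B)|\Lambda(A)|+d(A)-d(C).
\end{equation}
Equality holds in \eqref{ww} if and only if
$m_g(C,\lambda)=m_g(A,\lambda)-r(B)$ for all $\lambda\in\Lambda(A)$ and
$m_g(C,\lambda)=1$ for all $\lambda\in\Lambda(C)\setminus\Lambda(A)$.
\end{theorem}

\begin{proof}
Let $U=\Lambda(A)\cup\Lambda(C)$, and let $\chi$ be the indicator function of
$\Lambda(A)$. Every $\lambda\in U$ satisfies
\begin{equation}\label{local}
1\leq\big(r(B)+1\big)\chi(\lambda)+m_g(C,\lambda)-m_g(A,\lambda).
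\end{equation}
Indeed, for $\lambda\notin\Lambda(A)$ this says that $\lambda$ is an eigenvalue
of $C$. For $\lambda\in\Lambda(A)$ it says that
$r(C-\lambda I)\leq r(A-\lambda I)+r(B)$, which holds because the range of a sum
lies in the sum of the ranges. Summing \eqref{local} over $U$ and using
\eqref{def}, we get
\begin{equation}\label{union}
|U|\leq\big(r(B)+1\big)|\Lambda(A)|+\big(n-d(C)\big)-\big(n-d(A)\big).
\end{equation}
This is \eqref{ww}, since $|U|=|\Lambda(C)|+|\Lambda(A)\setminus\Lambda(C)|$.

For disjoint spectra, $\Lambda(A)\setminus\Lambda(C)=\Lambda(A)$, which gives
\eqref{disjoint}. Equality holds in \eqref{union} exactly when it holds in
\eqref{local} for every $\lambda\in U$, and this is the stated condition.
\end{proof}

\begin{remark}
The proofs in {\rm\cite{Farrell,Xu,WW}} first bound the total multiplicity of
the new eigenvalues, which they obtain as a complement of the multiplicity left
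at the old ones. This creates sums over parts of a spectrum, and these must be
reassembled. Xu passes from algebraic to geometric multiplicities and back, and
carries $d(C)$ in two pieces {\rm\cite[(3.2)--(3.5)]{Xu}}. Wang and Wu apply a
complementation lemma once to $C$ and once to $A$, and then analyze their
correction term {\rm\cite[Lemmas 2.2 and 2.3]{WW}}.

None of these steps occurs above. The only sum runs over a set containing both
spectra, so the definition of defectivity evaluates it. We also never ask
whether an eigenvalue of $A$ survives the perturbation: the term
$|\Lambda(A)\setminus\Lambda(C)|$ is just $|U|-|\Lambda(C)|$.
\end{remark}

\begin{example}
The following update removes one eigenvalue, keeps one, and creates a defective
one. Take
$$
A=\begin{bmatrix}0&0&0\\0&1&0\\0&0&1\end{bmatrix},\quad
B=\begin{bmatrix}4&-1&0\\4&-1&0\\0&0&0\end{bmatrix},\quad
C=\begin{bmatrix}4&-1&0\\4&0&0\\0&0&1\end{bmatrix}.
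$$
Here $r(B)=1$, and $C$ has characteristic polynomial $(x-1)(x-2)^2$. At
$\lambda=0,1,2$ the geometric multiplicities are $1,2,0$ for $A$ and $0,1,1$ for
$C$, so $d(A)=0$ and $d(C)=1$. Equality holds in \eqref{local} at all three
points, and \eqref{ww} becomes $2=4+0-1-1$.
\end{example}

\begin{example}
The rank inequality used in the proof is itself a special case of the theorem.
For $X,Y\in\mathbb{C}^{m\times m}$, take
$$
A=\begin{bmatrix}0&X\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0&Y\\0&0\end{bmatrix}.
$$
Then $\Lambda(A)=\Lambda(C)=\{0\}$, and \eqref{mg} and \eqref{def} give
$d(A)=r(X)$ and $d(C)=r(X+Y)$. Hence \eqref{ww} reads $r(X+Y)\leq r(X)+r(Y)$.
\end{example}

Wang and Wu deduce \eqref{ww} from a finer estimate \cite[Lemma 2.3]{WW}. We did
not need it, but the same sum yields it.

\begin{corollary}
For $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$, put
$S_2=\Lambda(C)\setminus\Lambda(A)$, $S_3=\Lambda(A)\setminus\Lambda(C)$, and
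$$
N=|S_3|+\sum_{\lambda\in S_3}\big(r(B)-m_g(A,\lambda)\big)
+\sum_{\lambda\in S_2}\big(m_g(C,\lambda)-1\big).
$$
Then $N\geq|S_3|\geq0$ and
\begin{equation}\label{fine}
|\Lambda(C)|\leq\big(r(B)+1\big)|\Lambda(A)|+d(A)-d(C)-N.
\end{equation}
\end{corollary}

\begin{proof}
For $\lambda\in U$, let $s(\lambda)\geq0$ be the right-hand side of
\eqref{local} minus $1$. The right-hand side of \eqref{ww} exceeds
$|\Lambda(C)|$ by exactly $\sum_{\lambda\in U}s(\lambda)$. We have
$s(\lambda)=r(B)-m_g(A,\lambda)$ on $S_3$ and $s(\lambda)=m_g(C,\lambda)-1$ on
$S_2$. Therefore
$$
0\leq N-|S_3|=\sum_{\lambda\in S_2\cup S_3}s(\lambda)
\leq\sum_{\lambda\in U}s(\lambda),
$$
which proves both claims.
\end{proof}

For completeness, we finish with the remaining results of Wang and Wu
\cite[Theorem 2.5 and Corollary 2.6]{WW}. These follow from \eqref{ww} in the
same way as in their paper.

\begin{corollary}
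Let $A,B\in\mathbb{C}^{n\times n}$ with $A$ diagonalizable, and let $C=A+B$. Put
$\varepsilon=0$ if $C$ is diagonalizable and $\varepsilon=1$ otherwise.

{\rm(i)} If $\Lambda(A)\setminus\Lambda(C)\neq\emptyset$, then
$|\Lambda(C)|\leq\big(r(B)+1\big)|\Lambda(A)|-1-\varepsilon$.

{\rm(ii)} If $\Lambda(A)\cap\Lambda(C)=\emptyset$, then
$|\Lambda(C)|\leq r(B)|\Lambda(A)|-\varepsilon$.
\end{corollary}

\begin{proof}
Use $d(A)=0$ and $d(C)\geq\varepsilon$ in \eqref{ww} and \eqref{disjoint}.
\end{proof}

\begin{corollary}
Write $\sigma(M)$ for the set of singular values of $M$. For
$A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$,
\begin{equation}\label{singular}
|\sigma(C)|\leq\big(2r(B)+1\big)|\sigma(A)|-|\sigma(A)\setminus\sigma(C)|.
\end{equation}
\end{corollary}

\begin{proof}
The matrices $A^*A$ and $C^*C$ are Hermitian, so their defectivities vanish.
Their difference $C^*C-A^*A=A^*B+B^*C$ has rank at most $2r(B)$, and their
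eigenvalues are the squares of the singular values of $A$ and $C$. Since
squaring is injective on $[0,\infty)$, applying \eqref{ww} to this pair gives
\eqref{singular}.
\end{proof}

\end{document}
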